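\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\boldsymbol{\eta}}

\title{One Inequality for Two Couplings:\\
A Short Convergence Proof for Consensus-Tracking-ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-Tracking-ADMM, introduced by Xie, Wang, Tang and Song, lets a network of
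participants solve a convex program in which both the costs and a linear constraint
couple their decisions. Its convergence theorem was proved by bounding consensus errors
separately and cancelling cross terms with a block Lyapunov matrix. This paper gives a
short proof under the same assumptions. We show that, once a running sum of the iterates
is added as a variable, the whole algorithm is a proximal point iteration for one monotone
operator. A single use of monotonicity then shows that a weighted Euclidean distance to
every stationary point is non-increasing. Convergence of the objective values, the primal
iterates and the multipliers follows at once. Compactness of the local constraint sets is
not needed, and the same inequality gives a linear rate for convex quadratic programs.
\end{abstract}

\noindent\textbf{Keywords:} Distributed optimization, Constraint-coupled optimization,
ADMM, Monotone operators

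\section{Introduction}

Participants who share infrastructure are often coupled in two ways. Suppliers on a road
network, for example, affect each other's costs through congestion, and they must also
meet a demand together. \citet{xie2026} designed \emph{Consensus-Tracking-ADMM} for such
problems. Each participant keeps a copy of the joint decision and a copy of the multiplier
of the shared constraint. Consensus ADMM reconciles the decisions, and a tracking scheme
reconciles the multipliers. The main theorem of that paper states that both families of
copies converge to optimal values.

To our knowledge, the original proof is the only one available. It uses six lemmas and two
propositions. It introduces variables on the edges of the network, splits the multipliers
and trackers into averages and consensus errors, and bounds the errors in advance. It then
cancels an indefinite cross term with a block matrix built from a matrix inverse, and
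checks two Schur complements. This hides the fact that the consensus part and the tracking
part of the algorithm obey the same recursion.

The aim of this paper is to exhibit that recursion and read the theorem off it. Our
contributions are as follows.
\begin{itemize}
\item We write the whole algorithm as one inclusion for the pair of primal and dual copies
(Proposition~\ref{pro:form}). The only algebra required is
\[
D=\tfrac12(D+E)+\tfrac12(D-E),\qquad I=W^2+2W(I-W)+(I-W)^2,
\]
where $D$, $E$ and $W$ are the degree, adjacency and weight matrices.
\item We deduce the full convergence theorem from one inequality
(Proposition~\ref{pro:descent} and Theorem~\ref{thm:main}). The argument needs no edge
variables, consensus errors, a priori bounds or matrix inverses. It relies only on
elementary facts about subdifferentials, listed in Section~\ref{sec:prelim}.
\item As a by-product, we obtain linear convergence for quadratic costs and polyhedral
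constraints (Corollary~\ref{cor:linear}). \citet{xie2026} observed a linear rate in
experiments of this type and left its proof open.
\end{itemize}

Each half of the reformulation has a known counterpart for a single type of coupling, and
the final limit argument is classical. What we add is to join the two halves through one
monotone operator, so that their interaction cancels by skew symmetry.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:problem} states the
problem. Section~\ref{sec:alg} recalls the algorithm and presents the analysis, and
Section~\ref{sec:conc} concludes. All proofs are in Supplementary Material~A.

\section{Literature review}\label{sec:lit}

The two ingredients of the algorithm have been analyzed separately. For consensus ADMM,
\citet{shi2014} eliminated the edge variables by means of the Laplacian $D-E$ and the
signless Laplacian $D+E$. The primal half of Proposition~\ref{pro:form} is their
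reformulation. The tracking step comes from Tracking-ADMM \citep{falsone2020}, whose
Lyapunov analysis is the model for the proof of \citet{xie2026}, and it was developed
further by \citet{falsone2022,falsone2023}. A different treatment of tracking uses the
running sums familiar from EXTRA \citep{shi2015}. \citet[Section~2.2]{nedic2017} showed in
this way that gradient tracking is a primal-dual method governed by $W^2$ and $(I-W)^2$.
\citet{liu2025} carried this description over to Tracking-ADMM with separable costs.
\citet{yuan2026} used it for Proximal-Tracking with positive definite $W$, and obtained a
distance inequality and, under strong convexity and calmness, a linear rate. The dual half
of Proposition~\ref{pro:form} is the identity used in these works.

The passage from monotonicity to convergence is the argument of \citet{rockafellar1976}
for the proximal point algorithm; \citet{bredies2022} treat semidefinite preconditioners
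in general. In the distributed setting, the closest work is \citet{gong2023}, who study an
EXTRA-type method for sums of monotone operators, including saddle operators. Our
Lemma~\ref{lem:stat} parallels their Lemma~4.1. Their method uses a scalar step size and
the same two mixing matrices for all coordinates, one of them positive definite. In
Consensus-Tracking-ADMM the primal and dual coordinates are mixed differently, the primal
step depends on the degree, and the proximal matrix may be singular. Our proof invokes
none of the results discussed in this section.

\section{Problem formulation}\label{sec:problem}

There are $N\ge2$ participants. Participant $i$ chooses $x_i\in\R^{n_i}$, and
$x=(x_1,\dots,x_N)\in\R^n$ is the joint decision. Given $f_i:\R^n\to\R$,
$g_i:\R^{n_i}\to\R^{q_i}$, $A_i\in\R^{n_0\times n_i}$ and $d\in\R^{n_0}$, the problem is
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
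\min_x\ f(x)=\sum\nolimits_i f_i(x)\qquad\text{s.t.}\quad
\sum\nolimits_i A_ix_i=d,\quad x_i\in\Omega_i=\{x_i: g_i(x_i)\le0\}\ \ \forall i.
\end{equation}
Put $\Omega=\Omega_1\times\dots\times\Omega_N$. Assumptions~\ref{ass:1}--\ref{ass:3} are
those of \citet{xie2026}.

\begin{assumption}\label{ass:1}
All $f_i$ and all components of the $g_i$ are convex, the sets $\Omega_i$ are compact, and
\ref{eq:P} is feasible.
\end{assumption}

\begin{assumption}\label{ass:2}
The function $\mathcal L(x,\lambda,\alpha)=f(x)-\lambda\tr(\sum_iA_ix_i-d)
+\sum_i\alpha_i\tr g_i(x_i)$ has a saddle point $(x^\circ,\lambda^\circ,\alpha^\circ)$
with $\alpha^\circ\ge0$. That is,
$\mathcal L(x^\circ,\lambda,\alpha)\le\mathcal L(x^\circ,\lambda^\circ,\alpha^\circ)
\le\mathcal L(x,\lambda^\circ,\alpha^\circ)$ for all $x$, all $\lambda$ and all
$\alpha\ge0$.
\end{assumption}

We call $(x^*,\lambda^*)$ an \emph{optimal pair} if $x^*$ is feasible and minimizes
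$f(x)+{\lambda^*}\tr(\sum_iA_ix_i-d)$ over $\Omega$. Then $x^*$ solves \ref{eq:P}, and
$\lambda^*$ is an optimal multiplier of the coupled constraint. The sign of $\lambda^*$ is
the one used by the algorithm and its original analysis, which is opposite to the sign in
$\mathcal L$.

\section{Algorithm}\label{sec:alg}

\subsection{Preliminaries}\label{sec:prelim}

Communication takes place on an undirected graph with edge set $\mathcal E$ and weight
matrix $W=(w_{ij})$. The set $\mathcal N_i$ consists of the neighbors $j\ne i$ of $i$, and
$\deg(i)=|\mathcal N_i|$.

\begin{assumption}\label{ass:3}
The graph is connected. The matrix $W$ is symmetric, positive semidefinite and doubly
stochastic, with positive diagonal. For $i\ne j$, $w_{ij}>0$ exactly when
$\{i,j\}\in\mathcal E$.
\end{assumption}

Bold letters denote stacks of $N$ local vectors, as in $\by=(y_1,\dots,y_N)$, and
$N\times N$ matrices act on stacks blockwise. Let $D$ be the diagonal matrix of degrees
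and $E$ the adjacency matrix. Then
\begin{equation}\label{eq:forms}
\by\tr(D\pm E)\by=\sum_{\{i,j\}\in\mathcal E}\|y_i\pm y_j\|^2,\qquad
\bl\tr(I-W)\bl=\sum_{\{i,j\}\in\mathcal E}w_{ij}\|\lambda_i-\lambda_j\|^2 .
\end{equation}
For $M\succeq0$ we write $\|z\|_M^2=z\tr Mz$.

Participant $i$ holds a copy $y_i\in\R^n$ of the joint decision. Define $\tilde A_i$ by
$\tilde A_ix=A_ix_i$. Let $\varphi_i(x)=f_i(x)$ if $x_i\in\Omega_i$, and
$\varphi_i(x)=+\infty$ otherwise. Set
\[
F(\by)=\sum\nolimits_i\varphi_i(y_i),\qquad
A=\blkdiag(\tilde A_1,\dots,\tilde A_N),\qquad \bb=\one\otimes d/N .
\]
Finite convex functions are continuous, so $F$ is proper, convex and lower semicontinuous.
Hence $\partial F=\partial\varphi_1\times\dots\times\partial\varphi_N$ is monotone and has
a closed graph, as the subgradient inequality shows. We also use the \emph{sum rule}
\citep[Theorem~23.8]{rockafellar1970}: if the relative interiors of the domains of
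finitely many proper convex functions share a point, then the subdifferential of their sum
is the sum of their subdifferentials.

\subsection{Algorithm description}

Fix $\rho,\sigma>0$. Consensus-Tracking-ADMM \citep[Algorithm~1]{xie2026} starts from any
$y_i(0)$ in the domain of $\varphi_i$, together with
\[
\lambda_i(0)=0,\qquad \eta_i(0)=\tilde A_iy_i(0)-d/N,\qquad
v_i(0)=\frac1{2\deg(i)}\sum_{j\in\mathcal N_i}\bigl(y_i(0)+y_j(0)\bigr).
\]
In round $k$, participant $i$ forms $\gamma_i(k)=\sum_jw_{ij}\eta_j(k)$ and
$l_i(k)=\sum_jw_{ij}\lambda_j(k)$, and computes
\begin{align*}
y_i(k+1)&=\argmin_{y\in\R^n}\Bigl\{\varphi_i(y)+\frac\rho2\deg(i)\|y-v_i(k)\|^2
 +l_i(k)\tr\tilde A_iy\\
&\hspace{45mm}+\frac\sigma2\|\tilde A_iy-\tilde A_iy_i(k)+\gamma_i(k)\|^2\Bigr\},\\
\eta_i(k+1)&=\gamma_i(k)+\tilde A_iy_i(k+1)-\tilde A_iy_i(k),\\
\lambda_i(k+1)&=l_i(k)+\sigma\eta_i(k+1),\\
v_i(k+1)&=v_i(k)+\frac1{\deg(i)}\sum_{j\in\mathcal N_i}
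 \Bigl(y_j(k+1)-\frac12y_j(k)\Bigr)-\frac12y_i(k).
\end{align*}
The subproblem is strongly convex, so it has a unique minimizer. At that minimizer, the
gradient of its last two terms is
$\tilde A_i\tr(l_i(k)+\sigma\eta_i(k+1))=\tilde A_i\tr\lambda_i(k+1)$. By the sum rule,
the iterates therefore satisfy
\begin{subequations}
\begin{align}
\rho D\bigl(\bv(k)-\by(k+1)\bigr)&\in\partial F(\by(k+1))+A\tr\bl(k+1),\label{eq:y}\\
\be(k+1)&=W\be(k)+A\bigl(\by(k+1)-\by(k)\bigr),\label{eq:eta}\\
\bl(k+1)&=W\bl(k)+\sigma\be(k+1),\label{eq:lam}\\
D\bv(k+1)&=D\bv(k)+E\by(k+1)-\tfrac12(D+E)\by(k),\label{eq:v}
\end{align}
\end{subequations}
with $\bl(0)=0$, $\be(0)=A\by(0)-\bb$ and $D\bv(0)=\frac12(D+E)\by(0)$.

\subsection{Convergence analysis}

Assumptions~\ref{ass:1}--\ref{ass:3} are in force throughout. We begin by splitting the
matrices $\rho D$ and $I/\sigma$ as
\begin{equation}\label{eq:split}
\rho D=P_1+B_1^2,\qquad I/\sigma=P_2+K+B_2^2,
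\end{equation}
where
\[
P_1=\frac\rho2(D+E),\quad B_1=\Bigl(\frac\rho2(D-E)\Bigr)^{1/2},\quad
P_2=\frac{W^2}\sigma,\quad K=\frac{2W(I-W)}\sigma,\quad B_2=\frac{I-W}{\sqrt\sigma}.
\]
The symmetric square root exists by \eqref{eq:forms}. On pairs $z=(\by,\bl)$, define
$P=\blkdiag(P_1,P_2)$, $B=\blkdiag(B_1,B_2)$ and
\[
T(z)=\bigl(\partial F(\by)+A\tr\bl\bigr)\times\{\bb-A\by+K\bl\}.
\]

\begin{lemma}\label{lem:basic}
We have $P\succeq0$ and $P+B^2\succ0$. The kernel of $B$ consists of the vectors
$(\one\otimes x,\one\otimes\lambda)$. The operator $T$ is monotone and has a closed graph.
\end{lemma}

Next, let $z(k)=(\by(k),\bl(k))$, and define the running sum $q(k)=(q_1(k),q_2(k))$ by
\begin{equation}\label{eq:q}
q(0)=\bigl(0,\sqrt\sigma\,\be(0)\bigr),\qquad q(k+1)=q(k)+Bz(k+1).
\end{equation}
This one variable replaces both $\bv$ and $\be$.

\begin{proposition}\label{pro:form}
For every $k\ge0$,
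\begin{equation}\label{eq:ppa}
P\bigl(z(k)-z(k+1)\bigr)-Bq(k+1)\in T(z(k+1)).
\end{equation}
\end{proposition}

Together, \eqref{eq:q} and \eqref{eq:ppa} form a proximal point step, with preconditioner
$\blkdiag(P,I)$, for the operator $\Phi(z,q)=(T(z)+Bq)\times\{-Bz\}$. We call $(z,q)$
\emph{stationary} if it is a zero of $\Phi$, that is, if
\[
Bz=0\qquad\text{and}\qquad -Bq\in T(z).
\]

\begin{lemma}\label{lem:stat}
A vector $z$ is part of a stationary point $(z,q)$ if and only if
$z=(\one\otimes x,\one\otimes\lambda)$ for an optimal pair $(x,\lambda)$. Stationary points
exist.
\end{lemma}

The only estimate we need concerns the distance to a stationary point.

\begin{proposition}\label{pro:descent}
Let $(z^*,q^*)$ be stationary, and let $V(k)=\|z(k)-z^*\|_{P+B^2}^2+\|q(k)-q^*\|^2$. Then,
for every $k\ge0$,
\begin{equation}\label{eq:descent}
V(k+1)+\|z(k+1)-z(k)\|_P^2+\|Bz(k)\|^2\le V(k).
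\end{equation}
\end{proposition}

Since $V$ is the square of a norm, \eqref{eq:descent} bounds all the iterates. It also
forces the residuals to vanish, so cluster points are stationary. Taking a cluster point as
$(z^*,q^*)$ gives Theorem~1 of \citet{xie2026}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for all $\rho,\sigma>0$ and every admissible
starting point, there is an optimal pair $(x^*,\lambda^*)$ such that, as $k\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item $\sum_if_i(y_i(k))\to f(x^*)$;
\item $y_i(k)\to x^*$ for every $i$;
\item $\lambda_i(k)\to\lambda^*$ for every $i$.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{xie2026} describe the limits as primal and dual solutions of a lifted problem:
minimize $F(\by)$ subject to $\sum_i\tilde A_iy_i=d$ and $y_i=\theta_e$ for every edge $e$
and endpoint $i$ of $e$. Our limits are such solutions. Indeed, at the stationary limit we
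can write $B_1q_1=(D-E)\boldsymbol s$, since $B_1$ and $D-E$ have the same range. For
$e=\{i,j\}$ put $\theta_e=x^*$ and $\mu_{e,i}=s_i-s_j$. Then $\mu_{e,i}+\mu_{e,j}=0$ and
$\sum_{e\ni i}\mu_{e,i}=(B_1q_1)_i$, so stationarity gives the KKT conditions of the lifted
problem with multipliers $(\lambda^*,\mu)$. The assumptions do not make the solution
unique, so in both versions the limit may depend on the starting point.
\end{remark}

\begin{remark}
The proof never uses boundedness of the sets $\Omega_i$. Positive semidefiniteness of $W$
is used only to obtain $K\succeq0$.
\end{remark}

The following consequence of \eqref{eq:descent} plays no role in the proof of the theorem.

\begin{corollary}\label{cor:linear}
Suppose in addition that every $f_i$ is quadratic or affine and every $\Omega_i$ is a
polyhedron. Then there are $C>0$ and $\tau\in(0,1)$ such that
$\|y_i(k)-x^*\|+\|\lambda_i(k)-\lambda^*\|\le C\tau^k$ for all $i$ and $k$.
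\end{corollary}

\section{Conclusion}\label{sec:conc}

The consensus step and the tracking step of Consensus-Tracking-ADMM are the two blocks of
one proximal point iteration. In this form, the convergence theorem follows from
monotonicity and the expansion of two squares. Two questions remain. One is how the rate in
Corollary~\ref{cor:linear} depends on the network and on $\rho$ and $\sigma$. The other is
whether an equally short argument exists for directed or time-varying networks, where a
fixed symmetric matrix $B$ is no longer available.

\newpage
\appendix
\renewcommand{\thesubsection}{\thesection\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proofs of the Lemmas, Propositions, and Main Theorem}

\subsection{Proof of Lemma~\ref{lem:basic}}

By \eqref{eq:forms}, $P_1\succeq0$, and clearly $P_2\succeq0$. Moreover,
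$P_1+B_1^2=\rho D\succ0$ and $\sigma(P_2+B_2^2)=W^2+(I-W)^2\succeq I/2$. The description of
$\ker B$ follows from \eqref{eq:forms} and connectedness.

Since $0\preceq W\preceq I$, we have $K\succeq0$. Thus $T$ is the sum of the monotone
operator $\partial F(\by)\times\{K\bl\}$, the skew-symmetric linear map
$(A\tr\bl,-A\by)$ and a constant, so it is monotone. Its graph is closed because the graph
of $\partial F$ is closed. \qed

\subsection{Proof of Proposition~\ref{pro:form}}

We claim that, for all $k\ge0$,
\begin{align}
\rho D\bv(k)&=P_1\by(k)-B_1q_1(k),\label{eq:inv1}\\
A\by(k+1)-\bb&=\bl(k+1)/\sigma-P_2\bl(k)+B_2q_2(k).\label{eq:inv2}
\end{align}
For $k=0$, \eqref{eq:inv1} is the initialization of $\bv$. Identity \eqref{eq:inv2} holds
for $k=0$ because
\[
A\by(1)-\bb=\be(1)+(I-W)\be(0)=\bl(1)/\sigma+B_2q_2(0).
\]
Now pass from $k$ to $k+1$. By \eqref{eq:v}, \eqref{eq:q} and $P_1-B_1^2=\rho E$, both
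sides of \eqref{eq:inv1} change by $\rho E\by(k+1)-P_1\by(k)$. By \eqref{eq:eta} and
\eqref{eq:lam}, the left side of \eqref{eq:inv2} changes by
\[
\be(k+2)-W\be(k+1)=\bigl(\bl(k+2)-2W\bl(k+1)+W^2\bl(k)\bigr)/\sigma .
\]
The right side changes by the same amount, since $-I-W^2+(I-W)^2=-2W$. This proves the
claim.

Subtract $\rho D\by(k+1)$ from \eqref{eq:inv1}, and expand $\bl(k+1)/\sigma$ in
\eqref{eq:inv2}. Using \eqref{eq:split} and \eqref{eq:q}, we obtain
\begin{align*}
\rho D\bigl(\bv(k)-\by(k+1)\bigr)&=P_1\bigl(\by(k)-\by(k+1)\bigr)-B_1q_1(k+1),\\
\bb-A\by(k+1)+K\bl(k+1)&=P_2\bigl(\bl(k)-\bl(k+1)\bigr)-B_2q_2(k+1).
\end{align*}
In view of \eqref{eq:y}, these are the two components of \eqref{eq:ppa}. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}

By Lemma~\ref{lem:basic}, $Bz=0$ means that $z=(\one\otimes x,\one\otimes\lambda)$, and then
$K\bl=0$. Since $B$ is symmetric, its range is $(\ker B)^\perp$, the space of pairs of
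stacks whose blocks each sum to zero. Hence some $q$ satisfies $-Bq\in T(z)$ if and only if
\[
0\in\sum\nolimits_i\partial\varphi_i(x)+\sum\nolimits_i\tilde A_i\tr\lambda,
\qquad \sum\nolimits_i\tilde A_ix=d.
\]
The nonempty product of the relative interiors of the $\Omega_i$ lies in the relative
interior of the domain of every $\varphi_i$, so the sum rule applies. The function
$\sum_i\varphi_i$ equals $f$ on $\Omega$ and $+\infty$ elsewhere. The displayed conditions
therefore say exactly that $(x,\lambda)$ is an optimal pair.

It remains to find an optimal pair. The first inequality in Assumption~\ref{ass:2} forces
$x^\circ$ to be feasible, and with $\alpha=0$ it gives
$f(x^\circ)\le\mathcal L(x^\circ,\lambda^\circ,\alpha^\circ)$. For $x\in\Omega$, the second
inequality then gives
$f(x^\circ)\le\mathcal L(x,\lambda^\circ,\alpha^\circ)
\le f(x)-{\lambda^\circ}\tr(\sum_iA_ix_i-d)$.
So $(x^\circ,-\lambda^\circ)$ is an optimal pair. \qed

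\subsection{Proof of Proposition~\ref{pro:descent}}

Write $e=z(k)-z^*$ and $h=q(k)-q^*$, and let $e_+$ and $h_+$ be the same quantities at step
$k+1$. Since $Bz^*=0$, we have $Be=Bz(k)$ and $h_+-h=Be_+$. Monotonicity of $T$, applied to
\eqref{eq:ppa} and to $-Bq^*\in T(z^*)$, gives
\begin{align*}
0&\le2e_+\tr P(e-e_+)-2(Be_+)\tr h_+\\
&=\bigl(\|e\|_P^2-\|e_+\|_P^2-\|e_+-e\|_P^2\bigr)
 +\bigl(\|h\|^2-\|h_+\|^2-\|Be_+\|^2\bigr)\\
&=V(k)-V(k+1)-\|e_+-e\|_P^2-\|Be\|^2 .
\end{align*}
This is \eqref{eq:descent}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:stat} there is a stationary point, so \eqref{eq:descent} applies. Since
$P+B^2\succ0$, the sequence $(z(k),q(k))$ is bounded. Summing \eqref{eq:descent} over $k$
shows that
\[
Bz(k)\to0\qquad\text{and}\qquad P\bigl(z(k)-z(k+1)\bigr)\to0 .
\]
Let $(\bar z,\bar q)$ be the limit of a subsequence of $(z(k+1),q(k+1))$. Then $B\bar z=0$.
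The graph of $T$ is closed, so passing to the limit in \eqref{eq:ppa} along this
subsequence gives $-B\bar q\in T(\bar z)$. Thus $(\bar z,\bar q)$ is stationary.

Now apply Proposition~\ref{pro:descent} with $(z^*,q^*)=(\bar z,\bar q)$. The sequence
$V(k)$ is non-increasing and has a subsequence tending to $0$. Hence $V(k)\to0$, and so
$(z(k),q(k))\to(\bar z,\bar q)$. By Lemma~\ref{lem:stat},
$\bar z=(\one\otimes x^*,\one\otimes\lambda^*)$ for an optimal pair $(x^*,\lambda^*)$. This
proves (ii) and (iii), and (i) follows from the continuity of the $f_i$. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}

We use \citet[Proposition~1]{robinson1981}, applied to an inverse map. If the graph of a
set-valued map $\Phi$ is a finite union of convex polyhedra and $S=\Phi^{-1}(0)$ is
nonempty, then there are $\kappa,\varepsilon>0$ such that
$\operatorname{dist}(u,S)\le\kappa\|r\|$ whenever $r\in\Phi(u)$ and $\|r\|\le\varepsilon$.
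Our $\Phi$ is of this type, because $\partial F$ is an affine map plus the normal cone map
of a polyhedron.

Let $u(k)=(z(k),q(k))$, and let $\delta(k)$ be its distance to the closed set $S$ in the
norm that defines $V$. By \eqref{eq:ppa}, the vector
$\bigl(P(z(k)-z(k+1)),\,-Bz(k+1)\bigr)$ belongs to $\Phi(u(k+1))$, and it tends to $0$.
Hence there is $c>0$ such that, for all large $k$,
\[
c\,\delta(k+1)^2\le\|z(k+1)-z(k)\|_P^2+\|Bz(k+1)\|^2 .
\]
Apply \eqref{eq:descent} at steps $k$ and $k+1$, with a point $u^*\in S$ nearest to $u(k)$.
This gives $\delta(k+2)^2+c\,\delta(k+1)^2\le\delta(k)^2$. By \eqref{eq:descent}, $\delta$
is also non-increasing, so $(1+c)\,\delta(k+2)^2\le\delta(k)^2$ for all large $k$. Thus
$\delta(k)$ decays geometrically. Finally, all iterates after $u(k)$ stay within
$\delta(k)$ of $u^*$, so $u(k)$ is within $2\delta(k)$ of the limit. \qed

\end{document}
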